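# Duality gaps of sparse augmented Lagrangians in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider augmented Lagrangians of nonconvex semi-infinite programs in which the multiplier has finite support and the augmenting function acts only on that support. For continuous data on compact sets and an index set without isolated points, the proximal and the $\ell_1$ sharp Lagrangian have no duality gap for any fixed penalty parameter $\tau>0$. We ask how fast the gap closes with the size $m$ of the support. We treat smooth nondegenerate problems with interior active indices whose Lagrangian has negative curvature on the tangent space, so that the sigma term is needed. For bounded $\tau$, the proximal gap is of exact order $1/(1+\tau m)$. The sharp gap decays geometrically in $m$, and equals $\exp(-(4+o(1))\tau m/\kappa)$ as $\tau\to0$ and $\tau m\to\infty$. The constant $\kappa$ is identified, in every dimension, as the value of a finite dimensional convex problem. It also gives the exact error exponent of the best integral $L^1$ penalty of a given total weight.

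**Keywords** Semi-infinite programming · Augmented Lagrangian · Duality gap · Sigma term · Sharp Lagrangian · Invariant measure

**Mathematics Subject Classification** 90C34 · 90C26 · 90C46

## 1 Introduction

Consider the semi-infinite programming (SIP) problem

$$\operatorname*{Min}_{x\in X} f(x)\ \text{ subject to }\ g(x,\omega)\le 0,\quad \omega\in\Omega, \tag{1.1}$$

referred to as problem $(P)$. Throughout the paper $X\subset\mathbb R^n$ is compact, $\Omega$ is a compact metric space without isolated points, $f$ and $g$ are continuous, and $(P)$ is feasible.

Rückmann and Shapiro [12] adapted the augmented Lagrangian of [11, Chap. 11] to SIP by using finitely supported multipliers and augmenting only the constraints in the support. They showed that an augmented Lagrange multiplier can exist only if some finite discretization of $(P)$ has the same optimal value. Their Example 1 shows that this fails already for a concave quadratic function on a disc described by its tangents. The obstruction is the curvature of the envelope of the constraints, the so-called sigma term [4, Sect. 5.4.3].

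Further existence and duality results are given in [5,8,10]. On the quantitative side, Still [13] bounds the discretization error by powers of the mesh size, and Turan, Jäschke and Kannan [14] give polynomial error bounds for optimally chosen discretizations. Penalty methods for SIP are studied, e.g., in [1,3,7]. To our knowledge, the following question has not been considered. *If no augmented Lagrange multiplier exists and the penalty parameter $\tau$ is held fixed, how close to the optimal value can one get with a multiplier supported on $m$ points?*

In the framework of [12] every point of the support carries its own penalty term, so $m$ acts as a second penalty parameter. Denote the best gap by $\Delta_1(m,\tau)$ for the $\ell_1$ sharp Lagrangian and by $\Delta_2(m,\tau)$ for the proximal Lagrangian. An elementary argument shows that both tend to zero as $m\to\infty$ (Theorem 1).

Our main results hold under conditions (A1)–(A4) of Sect. 2. These describe a unique, smooth, nondegenerate solution with interior active indices, at which the sigma term is needed. We prove that

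$$\Delta_2(m,\tau)\asymp\frac1{1+\tau m}\quad\text{for bounded }\tau,\qquad\quad \lim_{\tau\to0,\ \tau m\to\infty}\frac{\log\Delta_1(m,\tau)}{\tau m}=-\frac4\kappa$$

(Theorems 2 and 3). Here $\kappa$ is the value of the convex problem (3.5), whose data are the multipliers and the first and second derivatives at the solution. The lower bound on $\Delta_1$ holds for all $m$ and $\tau$. For each fixed $\tau$ the decay of $\Delta_1$ is geometric, but we identify its exponent only in the limit $\tau\to0$.

This paper is organized as follows. Section 2 introduces the dual problems and the regularity conditions. In Sect. 3 we define $\kappa$ and construct the extremal measures. Section 4 contains the estimates for the two Lagrangians, and Sect. 5 gives examples.

We close with a remark on the method. Both bounds on $\Delta_1$ come from one measure, which gives the same mass to all members of a family of ellipsoids (Lemma 5). In dimension one it is a degenerate case of the Jacobi–Bertrand measure used to prove Poncelet's theorem (cf. [2]). In higher dimensions we obtain its invariance by pairing opposite rays, as in Newton's theorem on the attraction of an ellipsoidal shell.

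## 2 Duality with a fixed penalty parameter

Let $\mathbb R^{(\Omega)}$ be the space of finitely supported functions $\lambda:\Omega\to\mathbb R$. For $p\in\{1,2\}$ and the augmenting function $\sum_\omega|y(\omega)|^p$, the augmented Lagrangian of [12] is

$$\mathcal L_p(x,\lambda,\tau):=f(x)+\sum_{\omega\in\operatorname{supp}(\lambda)}\ \inf_{y\le -g(x,\omega)}\big\{-\lambda(\omega)y+\tau|y|^p\big\}. \tag{2.1}$$

For $\tau>0$, the dual problem $(D_\tau)$ is to maximize $\phi_p(\lambda,\tau):=\inf_{x\in X}\mathcal L_p(x,\lambda,\tau)$ over $\lambda\in\mathbb R^{(\Omega)}$. We study

$$\Delta_p(m,\tau):=\operatorname{val}(P)-\sup\big\{\phi_p(\lambda,\tau):|\operatorname{supp}(\lambda)|\le m\big\}.$$

This quantity is nonincreasing in $m$ and $\tau$. Taking $y=0$ at feasible points, and taking $\lambda=0$, we see that

$$0\le\Delta_p(m,\tau)\le\Delta_0:=\operatorname{val}(P)-\min_Xf.$$

If an augmented Lagrange multiplier exists, then $\Delta_p(m,\tau)=0$ for some $m$ and $\tau$ [12, Sect. 2].

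Write $[a]_+:=\max\{a,0\}$. We have $\mathcal L_1=-\infty$ unless $\lambda\ge-\tau$, and in that case

$$\mathcal L_1(x,\lambda,\tau)=f(x)+\sum_{\omega\in\operatorname{supp}(\lambda)}\Big([\lambda(\omega)-\tau]_+\,g(x,\omega)+\min\{\lambda(\omega)+\tau,2\tau\}\,[g(x,\omega)]_+\Big). \tag{2.2}$$

For a finite nonnegative Borel measure $\rho$ on $\Omega$, put

$$F_p(x,\rho):=f(x)+\int_\Omega[g(x,\omega)]_+^p\,d\rho(\omega).$$

**Lemma 1** *Let $\rho$ be supported on at most $N$ points. Then $\Delta_p(m,\tau)\le\operatorname{val}(P)-\min_XF_p(\cdot,\rho)$, provided that $m\ge N+\rho(\Omega)/(2\tau)$ if $p=1$, and $m\ge N+\rho(\Omega)/\tau$ if $p=2$.*

*Proof* Let $p=1$. Replace each atom of mass $a$ by $\lceil a/(2\tau)\rceil$ nearby points. These can all be chosen distinct, since $\Omega$ has no isolated points. Put $\lambda:=\tau$ on them. By (2.2) each point contributes $2\tau[g]_+$. Now let the points tend to the original atoms and use the uniform continuity of $g$.

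For $p=2$ use $\lceil a/\tau\rceil$ points, and also let $\lambda(\omega)\downarrow0$ on them. The corresponding terms of (2.1) tend to $\tau[g]_+^2$ uniformly on $X$. □

**Lemma 2** *Let $X'\subset X$ be compact, and suppose that $f>a$ at all feasible points of $X'$. Then there is a finitely supported $\rho$ such that $F_p(\cdot,\rho)\ge a$ on $X'$ for $p=1,2$.*

*Proof* For each $x\in X'$, some measure with at most one atom makes $F_1$ and $F_2$ larger than $a$ at $x$, and hence near $x$. Take a finite subcover and add the measures. □

Applying these lemmas with $X'=X$ and arbitrary $a<\operatorname{val}(P)$ gives the following.

**Theorem 1** *For $p=1,2$ and every $\tau>0$ we have $\Delta_p(m,\tau)\to0$ as $m\to\infty$. That is, $\operatorname{val}(D_\tau)=\operatorname{val}(P)$.*

In the rest of the paper we assume conditions (A1)–(A4) below (cf. [9] and [4, Sect. 5.4]).

**(A1)** Problem $(P)$ has a unique optimal solution $x_0$. It lies in the interior of $X$, and $f$ is $C^2$ near $x_0$. The set of indices active at $x_0$ is $\{\omega_1,\dots,\omega_k\}$, with $k\ge1$.

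**(A2)** Each $\omega_j$ has an open neighborhood with coordinates $u\mapsto\omega_j(u)$, where $u$ ranges over an open neighborhood of $0\in\mathbb R^d$ and $\omega_j(0)=\omega_j$. The function $g_j(x,u):=g(x,\omega_j(u))$ is $C^2$ near $(x_0,0)$, and $\nabla^2_{uu}g_j(x_0,0)\prec0$.

**(A3)** For $\gamma_j(x):=g(x,\omega_j)$, the gradients $\nabla\gamma_j(x_0)$ are linearly independent, and $\nabla f(x_0)+\sum_j\bar\lambda_j\nabla\gamma_j(x_0)=0$ with all $\bar\lambda_j>0$.

We normalize so that $x_0=0$, $f(0)=0$ and, by a linear change of $u$, $\nabla^2_{uu}g_j(0,0)=-2I$. Define the $d\times n$ matrices $G_j$, the matrix $H$ and the tangent space $T$ by

$$G_j:=\tfrac12\nabla^2_{ux}g_j(0,0),\qquad H:=\tfrac12\nabla^2\Big(f+\sum_j\bar\lambda_j\gamma_j\Big)(0),\qquad T:=\{h:\nabla\gamma_j(0)\cdot h=0\ \ \forall j\}.$$

Then

$$g_j(x,u)=\gamma_j(x)+2u\cdot G_jx-|u|^2+o(|x|^2+|u|^2), \tag{2.3}$$

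$$f(x)+\sum_j\bar\lambda_j\gamma_j(x)=x^\top Hx+o(|x|^2). \tag{2.4}$$

**(A4)** The matrix $H+\sum_j\bar\lambda_jG_j^\top G_j$ is positive definite on $T$, while $h^\top Hh<0$ for some $h\in T$.

The sum in (A4) is the sigma term, and the first half of (A4) is the usual second order sufficient condition for SIP. The existence result [12, Theorem 2] requires $H$ itself to be positive definite on $T$.

Fix $\eta>0$ so small that the sets $\{\omega_j(u):|u|\le\eta\}$ are defined and disjoint, and the remainder in (2.3) is at most $\frac12(|x|^2+|u|^2)$ in absolute value for $|x|,|u|\le\eta$. The next lemma supplies the points at which we test the Lagrangians.

**Lemma 3** *For any $\delta,R>0$ there are $c,r_0>0$, with $cr_0<\eta$, having the following property. For all $h\in T$ and $z\in\mathbb R^k_+$ with $|h|,|z|\le R$, and all $0<r\le r_0$, there is $x\in X$ such that:*

(i) *$f(x)\le r^2\big(h^\top Hh+\sum_j\bar\lambda_jz_j+\delta\big)$;*

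(ii) *$g(x,\omega)<0$ unless $\omega=\omega_j(u)$ for some $j$ and some $|u|\le cr$;*

(iii) *$g_j(x,u)\le 2r\,u\cdot G_jh-|u|^2-r^2z_j$ for all $j$ and $|u|\le cr$.*

*Proof* Let $\delta':=\delta/(1+\sum_j\bar\lambda_j)$. By (A3), the system

$$\nabla\gamma_j(0)\cdot v+\tfrac12h^\top\nabla^2\gamma_j(0)h=-z_j-\delta',\qquad j=1,\dots,k,$$

has a solution $v$ bounded in terms of $R$ and $\delta$. Put $x:=rh+r^2v$. Then $\gamma_j(x)=-r^2(z_j+\delta')+o(r^2)$ uniformly in $h$ and $z$, and (i) follows from (2.4).

For $|u|\le\eta$, (2.3) gives $g_j(x,u)\le O(r^2)+O(r)|u|-|u|^2/2$. This is negative when $|u|>cr$ and $c$ is large. Outside the sets $\{\omega_j(u):|u|<\eta\}$, the function $g(0,\cdot)$ is bounded above by a negative constant. This proves (ii) for small $r$.

Finally, for $|u|\le cr$ all error terms in (2.3) are $o(r^2)$. They are absorbed by $\delta'r^2$, which gives (iii). □

## 3 The rate constant

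### 3.1 A convex function of matrices

For a $d\times d$ matrix $C\succeq0$ put

$$\Theta(t)=\Theta_C(t):=\det(I+tC)^{-1/2},\qquad J(C):=\int_1^\infty\Theta(t)\frac{dt}{t^2},\qquad K(C):=\int_1^\infty\Theta(t)\frac{dt}{t}.$$

The function $J$ is continuous and takes values in $(0,1]$. It is strictly convex, because $-\log\det$ is. The integral $K(C)$ is finite for $C\ne0$. For symmetric $A\prec I$ define

$$\Phi(A):=\max_{C\succeq0}\ \frac{\operatorname{tr}A-\operatorname{tr}((I-A)C)}{J(C)}. \tag{3.1}$$

We shall see that $\Phi(A)$ is the least penalty weight, per unit of logarithmic scale, that recovers the part $A$ of the sigma term.

**Lemma 4** (a) *The function $\Phi$ is finite, convex and nondecreasing, and $\Phi(A)\ge\operatorname{tr}A$. For $0\preceq A\prec I$ the maximizer $C$ in (3.1) is unique, and $\nabla\Phi(A)=(I+C)/J(C)$. On this set, $\Phi(A)\to\infty$ as the largest eigenvalue of $A$ tends to $1$.*

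(b) *If $0\prec A\prec I$, then the maximizer $C$ is positive definite and*

$$\Phi(A)=\frac2{K(C)},\qquad A=\frac{\Phi(A)}2\int_1^\infty C(I+tC)^{-1}\Theta(t)\,dt,\qquad\operatorname{tr}A=\Phi(A)\Theta(1). \tag{3.2}$$

*Proof* (a) The quotient in (3.1) is affine in $A$, with gradient $(I+C)/J(C)\succ0$. It equals $\operatorname{tr}A$ at $C=0$, and it tends to $-\infty$ as $|C|\to\infty$, locally uniformly in $A$. This gives the first assertion.

Let $A\succeq0$ and $\varphi:=\Phi(A)\ge0$. The maximizers in (3.1) are exactly the minimizers over $C\succeq0$ of

$$\Psi(C):=\operatorname{tr}((I-A)C)+\varphi J(C),$$

and the minimum value is $\operatorname{tr}A$. The minimizer is unique: $\Psi$ is strictly convex if $\varphi>0$, and is minimized only at $0$ if $\varphi=0$. Danskin's theorem now gives the gradient.

If $A$ has a unit eigenvector $v$ with eigenvalue $1-a\ge3/4$, take $C=vv^\top/(2a)$. Then $J(C)\le\sqrt{2a}$, so $\Phi(A)\ge1/(4\sqrt{2a})$.

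(b) Here $\varphi>0$. By Fatou's lemma, $(J(0)-J(sI))/s\to\infty$ as $s\downarrow0$. Hence the minimizer $C$ of $\Psi$ is not zero. Since $K(C/2)<\infty$, we may differentiate $J$ under the integral sign along feasible directions at $C$. The optimality conditions are

$$Z:=I-A-\frac\varphi2\int_1^\infty(I+tC)^{-1}\Theta(t)\frac{dt}t\succeq0,\qquad ZC=0.$$

Note that $-\Theta'(t)=\frac12\operatorname{tr}(C(I+tC)^{-1})\Theta(t)$. Thus $\operatorname{tr}(ZC)=0$ gives

$$\operatorname{tr}((I-A)C)=-\varphi\int_1^\infty\Theta'(t)\frac{dt}t=\varphi\big(\Theta(1)-J(C)\big),$$

and so $\operatorname{tr}A=\Psi(C)=\varphi\Theta(1)$.

Using $(I+tC)^{-1}=I-tC(I+tC)^{-1}$, we can rewrite the definition of $Z$ as

$$A=\beta I-Z+\frac\varphi2\int_1^\infty C(I+tC)^{-1}\Theta(t)\,dt,\qquad\beta:=1-\frac{\varphi K(C)}2.$$

The last matrix has trace $\varphi\Theta(1)=\operatorname{tr}A$. Therefore $\operatorname{tr}Z=d\beta$.

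Suppose that $Z\ne0$. Since $ZC=0$ and $C\ne0$, the matrix $Z$ is singular, so it has an eigenvalue $\zeta>\beta>0$. A corresponding unit eigenvector $v$ satisfies $Cv=0$. Then $v^\top Av=\beta-\zeta<0$, a contradiction. Hence $Z=0$ and $\beta=0$, which proves (3.2). The second formula in (3.2) shows that $C\succ0$. □

### 3.2 An invariant measure

Let $C\succ0$, and put $W:=(I+C)^{-1}$, $B:=I-W=WC$ and $w(x):=x^\top Wx$. In this subsection $x\in\mathbb R^d$. We write $\langle\cdot\rangle$ for the average over the unit sphere $\mathbb S^{d-1}$. For $N\succ0$,

$$\big\langle(\theta^\top N\theta)^{-d/2}\big\rangle=(\det N)^{-1/2},\qquad\big\langle\theta\theta^\top(\theta^\top N\theta)^{-d/2-1}\big\rangle=\frac{(\det N)^{-1/2}}d\,N^{-1}. \tag{3.3}$$

The first identity is the formula for the volume of an ellipsoid, and the second is its derivative in $N$.

Consider the measure

$$\nu(dx):=\frac{(\det W)^{1/2}}{|\mathbb S^{d-1}|}\,w(x)^{-d/2}\,dx.$$

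By (3.3), in polar coordinates $\nu$ is the product of $dr/r$ and a probability measure on the sphere. Hence it is dilation invariant, and $\nu\{r_1<\|x\|\le r_2\}=\log(r_2/r_1)$ for every norm.

For $v\ne0$ put

$$\psi_v(x):=2v\cdot x-|v|^2-x^\top Bx=w(x)-|x-v|^2,\qquad E_v:=\{x:\psi_v(x)>0\}.$$

The set $E_v$ is an ellipsoid whose closure does not contain $0$.

**Lemma 5** *For every $v\ne0$,*

$$\nu(E_v)=\frac{K(C)}2,\qquad\int_{E_v}\frac{\psi_v}w\,d\nu=\frac{J(C)}d,\qquad\int_{E_v}\psi_v\,d\nu=v^\top Mv,$$

*where $M:=\frac12\int_1^\infty(1-1/t)(I+tC)^{-1}\Theta(t)\,dt$.*

*Proof* Write $x=v+r\theta$ with $r>0$ and $|\theta|=1$, and put $s:=|x-v|^2/w(x)$. For given $s\in(0,1)$ and $\theta$, the number $r$ is the unique positive root of

$$ar^2-2s(\theta^\top Wv)r-sw(v)=0,\qquad a:=1-sw(\theta)>0.$$

So $(s,\theta)\in(0,1)\times\mathbb S^{d-1}$ are coordinates on $E_v\setminus\{v\}$. The other root is $-r'$, where $r'$ is the positive root belonging to $(s,-\theta)$. We have

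$$r-r'=\frac{2s\,\theta^\top Wv}a,\qquad\frac{\partial r}{\partial s}=\frac{w(x)}{a(r+r')}=\frac{r^2}{sa(r+r')}.$$

Consequently,

$$w(x)^{-d/2}r^{d-1}\,dr=s^{d/2}\,\frac r{r+r'}\,\frac{ds}{sa}.$$

Now pair $\theta$ with $-\theta$. This replaces $r/(r+r')$ by $1/2$, and replaces $r^2\theta/(r+r')$ by $(r-r')\theta/2=(s/a)\theta\theta^\top Wv$. Since $\psi_v/w=1-s$, with $\chi:=(\det W)^{1/2}$ we obtain

$$\nu(E_v)=\frac\chi2\Big\langle\int_0^1s^{d/2}\frac{ds}{sa}\Big\rangle,\qquad\int_{E_v}\frac{\psi_v}w\,d\nu=\frac\chi2\Big\langle\int_0^1(1-s)s^{d/2}\frac{ds}{sa}\Big\rangle,$$

$$\int_{E_v}(x-v)\,d\nu=\chi\Big\langle\theta\theta^\top\int_0^1\frac sa\,s^{d/2}\frac{ds}{sa}\Big\rangle Wv.$$

For fixed $\theta$ put $b:=\theta^\top B\theta$, and substitute $s=1/q$, where $q:=\theta^\top(W+tB)\theta$ and $t\in(1,\infty)$. Then

$$\frac{|ds|}{sa}=\frac{dt}t,\qquad1-s=\frac{(t-1)b}q,\qquad\frac sa=\frac1{tb}.$$

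Moreover $W+tB=W(I+tC)$, so (3.3) gives $\chi\langle q^{-d/2}\rangle=\Theta(t)$. This proves the first formula.

Integration by parts gives

$$\int_1^\infty q^{-d/2}\frac{dt}{t^2}=\frac d2\int_1^\infty\Big(1-\frac1t\Big)b\,q^{-d/2-1}\,dt.$$

Read from right to left, this proves the second formula. Read from left to right, and combined with the second identity in (3.3), it gives $\int_{E_v}(x-v)\,d\nu=Mv$.

Finally, $\int[\psi_v(tx)]_+\,\nu(dx)$ does not depend on $t>0$. Differentiating at $t=1$ yields $\int_{E_v}(v\cdot x-x^\top Bx)\,d\nu=0$. Hence

$$\int_{E_v}\psi_v\,d\nu=\int_{E_v}v\cdot(x-v)\,d\nu=v^\top Mv.\qquad\square$$

We use Lemma 5 in two ways. Part (a) below tells us where to put the support of the multiplier. Part (b) bounds what any single index can achieve.

**Lemma 6** (a) *Let $0\prec A\prec I$. There are a constant $c_0$ and a measure $\pi$ on $\mathbb R^d\setminus\{0\}$, with $\pi\{r_1<|u|\le r_2\}=\Phi(A)\log(r_2/r_1)$, having the following property. For every $y\ne0$ there is a probability measure $\pi_y\le\pi$, carried by $\{|y|/c_0\le|u|\le2|y|\}$, such that*

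$$\int(2u\cdot y-|u|^2)\,d\pi_y(u)=y^\top Ay.$$

(b) *Let $C\succeq0$ and $B:=C(I+C)^{-1}$. Let $\xi$ be a centered Gaussian vector with covariance $(I+C)/J(C)$. Then for every $u\in\mathbb R^d$,*

$$\int_0^\infty\mathbb E\big[2r\,u\cdot\xi-|u|^2-r^2\xi^\top B\xi\big]_+\frac{dr}{r^3}\le1. \tag{3.4}$$

*Proof* (a) Take $C$ from Lemma 4(b) and put $\varphi:=\Phi(A)$. Let $\pi$ be the image of $\varphi\nu$ under $x\mapsto u=B^{1/2}x$. Let $\pi_y$ be the restriction of $\pi$ to the ball $\{u:2u\cdot y-|u|^2>y^\top By\}$. This ball lies in the stated shell if $2/c_0$ is the least eigenvalue of $B$.

For $v:=B^{1/2}y$ we have $2u\cdot y-|u|^2-y^\top By=\psi_v(x)$. By Lemma 5 and (3.2), the mass of $\pi_y$ is $\varphi K(C)/2=1$, and the required integral equals $y^\top B(I+\varphi M)y$. Using $I=\frac\varphi2K(C)I$, we get

$$B(I+\varphi M)=\frac\varphi2B\int_1^\infty\Big(\frac1tI+\Big(1-\frac1t\Big)(I+tC)^{-1}\Big)\Theta\,dt=\frac\varphi2\int_1^\infty B(I+C)(I+tC)^{-1}\Theta\,dt.$$

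Since $B(I+C)=C$, this equals $A$ by (3.2).

(b) The case $u=0$ is trivial. Let $u\ne0$, and first let $C\succ0$. Consider the measure $\int_0^\infty\operatorname{law}(r\xi)\,dr/r^3$. In the variable $W^{1/2}x$ it is rotation invariant and homogeneous of degree $-2$. It is therefore a multiple of $\nu/w$. Integrating the function $w\,\mathbf 1\{1<w^{1/2}\le e\}$ shows that the factor is $\mathbb E\,w(\xi)=d/J(C)$. By the second formula of Lemma 5, (3.4) holds with equality.

For singular $C$, apply this to $C+\varepsilon I$ and use Fatou's lemma as $\varepsilon\downarrow0$. □

*Remark 1* The ball in the proof of (a) is centered at $y$. So part (a) says that the squared distance from $y$ to the measure $\pi$, in the sense of [6] and with mass parameter one, is exactly the quadratic form $y^\top(I-A)y$.

### 3.3 Distributing the sigma term

We can now define

$$\kappa:=\min\Big\{\sum_{j=1}^k\bar\lambda_j\Phi(A_j):\ 0\preceq A_j\prec I,\ \ H+\sum_{j=1}^k\bar\lambda_jG_j^\top A_jG_j\succeq0\text{ on }T\Big\}. \tag{3.5}$$

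This is a convex problem. By (A4), $A_j=aI$ is strictly feasible for $a<1$ close to $1$, whereas $A_1=\dots=A_k=0$ is infeasible. Hence, by Lemma 4(a), the minimum is attained and $0<\kappa<\infty$.

The following construction underlies the upper bounds for both Lagrangians.

**Lemma 7** *Let $\varepsilon>0$ and $\rho_0:=2\sum_j\bar\lambda_j\delta_{\omega_j}$. There are constants $b,c,N>0$, an open neighborhood $U\subset X$ of $0$, and measures $\rho_1,\rho_2,\dots$ on $\Omega$ with the following properties.*

(i) *Each $\rho_l$, $l\ge1$, is supported on at most $N$ points and has mass at most $(\kappa+\varepsilon)\log2$.*

(ii) *For every $x\in U$ and every integer $i\ge0$ there are measures $0\le\mu_l\le\rho_l$, $l=0,\dots,i$, such that*

$$f(x)+\sum_{l=0}^i\int g(x,\omega)\,d\mu_l(\omega)\ge b|x|^2-c\,4^{-i}. \tag{3.6}$$

*For $l\ge1$ we have $\mu_l=0$ unless $2^{-l}\le c|x|$.*

*Proof* Move a solution of (3.5) slightly towards the strictly feasible point. This gives $0\prec A_j\prec I$ with $\sum_j\bar\lambda_j\Phi(A_j)\le\kappa+\varepsilon$, and $\beta\in(0,1)$, such that

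$$Q:=H+(1-\beta)\sum_j\bar\lambda_jG_j^\top A_jG_j$$

is positive definite on $T$. By Finsler's lemma, the form $x^\top Qx+t\sum_j(\nabla\gamma_j(0)\cdot x)^2$ is positive definite for some $t>0$. Near $0$ we have $\beta\bar\lambda_j|\gamma_j|\ge t\gamma_j^2$. Hence there is $b>0$ such that, for small $x$,

$$x^\top Qx+\beta\sum_j\bar\lambda_j|\gamma_j(x)|\ge2b|x|^2. \tag{3.7}$$

Let $\pi^j$ be the measure of Lemma 6(a) for $A_j$, and take $c_0$ valid for all $j$. Consider the shells $S_l:=\{2^{-l}\eta<|u|\le2^{1-l}\eta\}$, $l\ge1$. For $\delta\in(0,1)$, partition $S_1$ into finitely many Borel sets of diameter at most $\delta\eta/2$, and map each set to one of its points. Extending by dyadic dilations, we get a map $q$ with $|q(u)-u|\le\delta|u|$ that takes the same finite number of values on each shell. Define

$$\rho_l:=\sum_j\bar\lambda_j\,(\omega_j\circ q)_*\big(\pi^j|_{S_l}\big),$$

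where the star denotes the image measure. Then (i) holds.

Let $x$ be so small that $y_j:=G_jx$ satisfies $2|y_j|\le\eta$ for all $j$. For each $j$ we select a measure as follows.

- If $|y_j|>c_02^{-i}\eta$, then $\pi^j_{y_j}$ is carried by $S_1\cup\dots\cup S_i$, and we select $(1-\beta)\bar\lambda_j(\omega_j\circ q)_*\pi^j_{y_j}$.
- Otherwise we select $(1-\beta)\bar\lambda_j\delta_{\omega_j}$. In this case $y_j^\top A_jy_j=O(4^{-i})$.

By (2.3) and Lemma 6(a), in both cases the integral of $g(x,\cdot)$ against the selected measure is at least

$$(1-\beta)\bar\lambda_j\big(\gamma_j(x)+y_j^\top A_jy_j\big)-O(\delta|x|^2)-o(|x|^2)-O(4^{-i}).$$

The error terms are uniform in $i$ and $\delta$. If $\gamma_j(x)>0$, we select in addition $2\beta\bar\lambda_j\delta_{\omega_j}$. For either sign of $\gamma_j(x)$, this step adds $\beta\bar\lambda_j(\gamma_j(x)+|\gamma_j(x)|)$ to the integral.

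Let $\mu_0$ be the sum of the selected multiples of the $\delta_{\omega_j}$, and let $\mu_l$ be the part coming from $S_l$. Then $\mu_l\le\rho_l$ for all $l$. For $l\ge1$, $\mu_l\ne0$ implies $2^{-l}\eta<2\max_j|y_j|$. By (2.4) and (3.7), the left hand side of (3.6) is at least

$$2b|x|^2-O(\delta|x|^2)-o(|x|^2)-O(4^{-i}).$$

It remains to take $\delta$ and $U$ small. □

By (A1) and Lemma 2 with $X'=X\setminus U$, there is also a finitely supported measure $\rho_*$ such that

$$F_p(\cdot,\rho_*)\ge0\quad\text{on }X\setminus U,\qquad p=1,2. \tag{3.8}$$

## 4 Proximal and sharp Lagrangians

### 4.1 Proximal Lagrangians

**Theorem 2** *Suppose that (A1)–(A4) hold, and let $\tau_1>0$. Then there are $c_1,c_2>0$ such that for all $m\ge0$ and $0<\tau\le\tau_1$,*

$$\frac{c_1}{1+\tau m}\le\Delta_2(m,\tau)\le\frac{c_2}{1+\tau m}.$$

*The lower bound holds for all $\tau>0$.*

*Proof* Take $h\in T$ with $h^\top Hh=-2$. Apply Lemma 3 to $h$ and $-h$, with $z=0$ and $\delta=1$. For $0<r\le r_0$ we obtain points $x^\pm$ with $f(x^\pm)\le-r^2$. By (ii) and (iii) of that lemma, for all $\omega\in\Omega$,

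$$g(x^+,\omega)+g(x^-,\omega)\le0,\qquad g(x^\pm,\omega)\le ar^2,\quad\text{where }a:=\max_j|G_jh|^2.$$

Put $y(\omega):=[g(x^-,\omega)]_+-[g(x^+,\omega)]_+$. Then $\pm y(\omega)\le-g(x^\pm,\omega)$ and $|y(\omega)|\le ar^2$.

Use $y$ in (2.1) at $x^+$, use $-y$ at $x^-$, and take the average. The terms linear in $\lambda$ cancel. Therefore, whenever $|\operatorname{supp}(\lambda)|\le m$,

$$\phi_2(\lambda,\tau)\le-r^2+\tau ma^2r^4.$$

Taking $r^2$ to be a small multiple of $1/(1+\tau m)$ proves the lower bound.

For the upper bound, use Lemma 7 with $\varepsilon=1$. For $t>0$ and $i\ge0$ put

$$\rho:=\rho_*+t4^i\rho_0+t\sum_{l=1}^i4^l\rho_l.$$

For every $s>0$ we have $g\le s[g]_+^2+1/(4s)$. Hence, for $x\in U$, (3.6) gives

$$F_2(x,\rho)\ge b|x|^2-c4^{-i}-\frac{\rho_0(\Omega)}{4t}4^{-i}-\frac{(\kappa+1)\log2}{4t}\sum_{l:\,2^{-l}\le c|x|}4^{-l}.$$

The last sum is at most $\frac43c^2|x|^2$. Fixing $t$ large and using (3.8), we get $F_2(\cdot,\rho)\ge-O(4^{-i})$ on $X$.

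The mass of $\rho$ and the number of its atoms are both $O(4^i)$. By Lemma 1, there is a constant $c'$, depending on $\tau_1$, such that $\Delta_2(m,\tau)=O(4^{-i})$ whenever $\tau m\ge c'4^i$ and $\tau\le\tau_1$. Take the largest such $i$. If there is none, use $\Delta_2\le\Delta_0$. □

*Remark 2* The same pair of points applies to the sharp Lagrangian of [12] with the max-norm. It gives $\phi(\lambda,\tau)\le-r^2+\tau ar^2$ for every $\lambda$. That dual therefore has a positive gap for all $\tau<1/a$, however small the neighborhood $X$ of $x_0$ is. So Theorem 1 does not extend to all norms.

### 4.2 Sharp Lagrangians

Along with $\Delta_1$, consider the error of the best integral penalty of total weight $\Lambda$,

$$\Gamma(\Lambda):=\operatorname{val}(P)-\sup\Big\{\min_XF_1(\cdot,\rho):\rho\ge0,\ \rho(\Omega)\le\Lambda\Big\}.$$

**Theorem 3** *Suppose that (A1)–(A4) hold, and let $\kappa$ be given by (3.5). For every $\varepsilon\in(0,\kappa)$ there are $c_1,c_2,\tau_0>0$ such that the following holds.*

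(a) *For all $m\ge0$ and all $\tau>0$,*

$$\Delta_1(m,\tau)\ge c_1\exp\Big(-\frac{4\tau m}{\kappa-\varepsilon}\Big).$$

(b) *For all $m\ge0$ and $0<\tau\le\tau_0$,*

$$\Delta_1(m,\tau)\le c_2\exp\Big(-\frac{4\tau m}{\kappa+\varepsilon}\Big).$$

*Moreover,*

$$\lim_{\Lambda\to\infty}\frac{\log\Gamma(\Lambda)}\Lambda=-\frac2\kappa. \tag{4.1}$$

*Proof* We begin with the upper bounds. Use Lemma 7 with $\varepsilon/2$ in place of $\varepsilon$, and put $\rho:=\rho_*+\rho_0+\dots+\rho_i$. By (3.6) and (3.8), $F_1(\cdot,\rho)\ge-c4^{-i}$ on $X$. The measure $\rho$ has mass at most $i(\kappa+\varepsilon/2)\log2+O(1)$ and at most $Ni+O(1)$ atoms. Since $\varepsilon$ is arbitrary, this shows that the upper limit in (4.1) is at most $-2/\kappa$.

Let $\tau_0:=\varepsilon\log2/(4N)$. By Lemma 1, there is a constant $c'$ such that $\Delta_1(m,\tau)\le c4^{-i}$ whenever $\tau\le\tau_0$ and

$$2\tau m\ge i(\kappa+\varepsilon)\log2+c'.$$

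Taking the largest such $i$, or using $\Delta_1\le\Delta_0$ if there is none, proves (b).

For the lower bounds we test the penalty function at random points, whose distribution is read off from the multipliers of (3.5). Let $(A_j)$ solve (3.5). Let $C_j$ be the corresponding maximizers in (3.1), and put

$$V_j:=\nabla\Phi(A_j)=\frac{I+C_j}{J(C_j)},\qquad B_j:=C_j(I+C_j)^{-1}.$$

Since (3.5) is strictly feasible, there are multipliers $Z_j\succeq0$ and $V\succeq0$, with the range of $V$ contained in $T$, such that

$$V_j=G_jVG_j^\top+Z_j,\qquad\operatorname{tr}(Z_jA_j)=0,\qquad\operatorname{tr}\Big(V\Big(H+\sum_j\bar\lambda_jG_j^\top A_jG_j\Big)\Big)=0.$$

By (3.1), $\Phi(A_j)=\operatorname{tr}(A_jV_j)-\operatorname{tr}(B_jV_j)$. It follows that

$$\kappa=-\operatorname{tr}(HV)-\sum_j\bar\lambda_j\operatorname{tr}(B_jV_j). \tag{4.2}$$

Let $h$ and $\zeta_1,\dots,\zeta_k$ be independent centered Gaussian vectors with covariances $V$ and $Z_1,\dots,Z_k$. Then $h\in T$ almost surely, and $\xi_j:=G_jh+\zeta_j$ has covariance $V_j$. Define

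$$z_j(h):=\mathbb E\big(\xi_j^\top B_j\xi_j\,\big|\,h\big)\ge0,\qquad q(h):=h^\top Hh+\sum_j\bar\lambda_jz_j(h).$$

By (4.2), $\mathbb E\,q(h)=-\kappa$. By the conditional Jensen inequality and (3.4), for all $j$ and $u$,

$$\int_0^\infty\mathbb E\big[2r\,u\cdot G_jh-|u|^2-r^2z_j(h)\big]_+\frac{dr}{r^3}\le1. \tag{4.3}$$

Let $\delta:=\varepsilon/2$. Choose $R$ so large that the event $\mathcal E:=\{|h|\le R,\ |z(h)|\le R\}$ satisfies

$$\mathbb E\big((q(h)+\delta)\mathbf 1_{\mathcal E}\big)\le-(\kappa-\varepsilon).$$

Take $r_0$ from Lemma 3 for these $\delta$ and $R$.

Now let $\rho$ be any finite measure on $\Omega$, and suppose that $F_1(\cdot,\rho)\ge-s^2$ on $X$, where $0<s<r_0$. Let $\rho^j$ be the restriction of $\rho$ to $\{\omega_j(u):|u|\le\eta\}$, written in the coordinate $u$. On $\mathcal E$, and for $0<r\le r_0$, Lemma 3 gives

$$-s^2\le r^2(q(h)+\delta)+\sum_j\int\big[2r\,u\cdot G_jh-|u|^2-r^2z_j(h)\big]_+\,d\rho^j(u).$$

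Multiply by $r^{-3}\mathbf 1_{\mathcal E}$, take expectations, and integrate over $s\le r\le r_0$. By (4.3) and Tonelli's theorem,

$$-\tfrac12\le-(\kappa-\varepsilon)\log(r_0/s)+\rho(\Omega).$$

Thus $s\ge r_0\exp\big(-(\rho(\Omega)+\frac12)/(\kappa-\varepsilon)\big)$. This inequality is trivial when $s\ge r_0$. We conclude that

$$\Gamma(\Lambda)\ge r_0^2\exp\Big(-\frac{2\Lambda+1}{\kappa-\varepsilon}\Big)\qquad\text{for all }\Lambda\ge0, \tag{4.4}$$

which completes the proof of (4.1).

It remains to pass to arbitrary multipliers. By (A3) there is a direction $v$ with $\nabla\gamma_j(0)\cdot v<0$ for all $j$. A short step along $v$ gives a point $\hat x\in X$ with $\max_\Omega g(\hat x,\cdot)<0$.

In the definition of $\Delta_1$ we need only consider $\lambda$ with $\phi_1(\lambda,\tau)\ge\min_Xf$. For such $\lambda$, formula (2.2) at $\hat x$ shows that $\sum_\omega[\lambda(\omega)-\tau]_+\le c''$, where $c''$ does not depend on $\lambda$ or $\tau$. Again by (2.2), $\mathcal L_1(\cdot,\lambda,\tau)\le F_1(\cdot,\rho)$ for

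$$\rho:=\sum_{\omega\in\operatorname{supp}(\lambda)}\big([\lambda(\omega)-\tau]_++2\tau\big)\delta_\omega.$$

Hence $\Delta_1(m,\tau)\ge\Gamma(2\tau m+c'')$, and (a) follows from (4.4). □

Since $\Delta_1$ is nonincreasing in $\tau$, Theorem 3 shows that for every fixed $\tau>0$ the gap lies between two decreasing geometric sequences in $m$. By Theorems 2 and 3, the number of support points needed for a small gap $\epsilon$ is of order $\log(1/\epsilon)$ for the sharp Lagrangian, and of order $1/\epsilon$ for the proximal one. In both cases $(D_\tau)$ has no optimal solution.

*Remark 3* The multipliers that achieve the bound (b) take the constant value $\tau$ on their support. Their total mass $\tau m$ tends to infinity, so they do not converge to the Lagrange multiplier $\bar\lambda$. Their effect comes from the placement of the support, which for small $\tau$ follows the measures of Lemma 6(a). The choice $\lambda(\omega)=\tau$ gives each point the weight $2\tau$ in (2.2). This accounts for the factor two between the exponents in (b) and (4.1).

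*Remark 4* Some restriction on $\tau$ is necessary in (b). Apply Lemma 3 with $h^\top Hh<0$ and with $\delta$ and all $z_j$ small and positive. Then $f(x)\le-br^2$ for some $b>0$, and a violated index $\omega_j(u)$ satisfies $c'r\le|u|\le cr$ for some $c'>0$. A given index is thus violated only for $r$ in an interval of bounded logarithmic length. So any $m$ constraints are all satisfied at the test point for some $r\ge r_0e^{-c''(m+1)}$. It follows that for fixed $m$ the gap stays bounded away from zero as $\tau\to\infty$.

## 5 Examples

For $d=1$, put $\tanh s:=(1+C)^{-1/2}$. Then $K(C)=2s$, and (3.2) gives

$$\Phi(a)=\frac1s,\qquad\text{where}\quad\frac{\tanh s}s=a,\quad0<a<1. \tag{5.1}$$

For $d=2$ and $A=aI$, the same computation gives $\Phi(aI)=2/s$, where $(1-e^{-s})/s=a$.

*Example 1* Consider Example 1 of [12], restricted to $X:=[0,2]\times[-2,2]$:

$$\operatorname*{Min}_{x\in X}\ -x_1^2-\tfrac14x_2^2\ \text{ subject to }\ x_1\cos t+x_2\sin t\le1,\quad t\in\mathbb R/2\pi\mathbb Z.$$

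The unique solution is $x_0=(1,0)$, with active index $t=0$ and $\bar\lambda_1=2$. In the coordinate $u=t/\sqrt2$ we have $G_1=(0,1/\sqrt2)$ and $H=\operatorname{diag}(-1,-\frac14)$, and $T$ is the $x_2$-axis. Conditions (A1)–(A4) hold, and the last constraint in (3.5) reads $A_1\ge\frac14$.

By (5.1), $\kappa=2\Phi(\frac14)=2/s$, where $s=3.9973\ldots$ is the positive root of $s=4\tanh s$. As shown in [12], this problem has no augmented Lagrange multiplier. Nevertheless, both duals are without gap for every $\tau>0$. For fixed $\tau$ the proximal gap is of order $1/m$, while

$$\Delta_1(m,\tau)=\exp\big(-(2s+o(1))\,\tau m\big),\qquad2s=7.994\ldots,$$

as $\tau\to0$ and $\tau m\to\infty$.

The next example illustrates the minimization in (3.5).

*Example 2* Let $\Omega$ consist of two disjoint copies of $[-1,1]$. Let $X$ be a small cube centered at $0\in\mathbb R^3$, and consider

$$\operatorname*{Min}_{x\in X}\ x_2+x_3-ax_1^2\ \text{ subject to }\ 2b_jux_1-u^2-x_{j+1}\le0,\quad u\in[-1,1],\ j=1,2,$$

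where $b_1>b_2>0$ and $0<a<b_1^2+b_2^2$. Conditions (A1)–(A4) hold at $x_0=0$, with $\bar\lambda_1=\bar\lambda_2=1$, and

$$\kappa=\min\big\{\Phi(a_1)+\Phi(a_2):\ b_1^2a_1+b_2^2a_2\ge a,\ \ 0\le a_1,a_2<1\big\}.$$

By Lemma 4(a), $\Phi'(0)=1$. Hence there is an optimal solution with $a_2=0$ exactly when $a<b_1^2$ and $\Phi'(a/b_1^2)\le b_1^2/b_2^2$. This holds for all sufficiently small $a$.

In that range $\kappa=\Phi(a/b_1^2)$. To leading order, the whole support should then be placed around the first active index, although both indices have the same multiplier and both contribute to the sigma term. For larger $a$ the support has to be shared between them.
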